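# A short convergence proof for parallel coordinate descent with downhill coordinate steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel coordinate descent (PCD) minimizes a function along each coordinate separately, and then performs a line-search along the sum of the steps. The main theorem of Elad, Matalon and Zibulevsky [Appl. Comput. Harmon. Anal. 23 (2007) 346–367] states that its limit points are stationary if the initial level set is compact and the Hessian is bounded on it. We give a proof of about ten lines, with no auxiliary lemmas, in which continuity of the gradient replaces the Hessian bound. As in the original proof, no coordinate step may point uphill. This is automatic for convex functions, and a polynomial example shows that in general the theorem is false without it.

*Keywords:* Coordinate descent; Jacobi method; Line-search; Stationary point; Regularized least squares

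## 1. Introduction

This note concerns an iterative method for minimizing the regularized least squares (RLS) objective

$$f(\mathbf z)=\|\mathbf A\mathbf z-\mathbf b\|^2+\sum_{j=1}^K\rho_j\big(\mathbf z(j)\big),\qquad \mathbf z\in\mathbb R^K. \tag{1.1}$$

Minimizing (1.1) over a single entry is a scalar problem, often solved by a shrinkage formula. The parallel coordinate descent (PCD) algorithm of Elad [3] solves all $K$ scalar problems at the same point, and uses the resulting steps as a search direction.

Elad, Matalon and Zibulevsky [4, Theorem 2.1] analyzed PCD for a general smooth function, not necessarily convex. Their proof is quantitative and uses four lemmas. Near a non-stationary point, the Hessian bound gives a lower bound on one coordinate step, and hence on the steepness of the search direction. A comparison with a parabola then yields a fixed decrease of $f$, which cannot recur infinitely often.

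Several general theories bear on the same question. One is the theorem on gradient-related directions [1, Section 1.2]. It replaces the second half of the above proof by an analysis of the Armijo rule, and leaves the uniform slope bound to be verified. Patriksson [6] treated Jacobi-type methods within the cost approximation framework. The closest later work known to us is that of Yang and Pesavento [8], who proved convergence of the Jacobi method with line-search for continuously differentiable functions. They assume pseudo-convex subproblems, and use this to show that the subproblem solutions give a descent direction. The theorem in [4] has no such assumption.

Our proof passes to the limit in the point and the direction together. This device is classical. It underlies Zangwill's treatment of the exact line-search [9], and Razaviyayn, Hong and Luo [7] use a similar chain of inequalities for surrogate methods. Our observation is that for PCD nothing has to be established before taking the limit. The limiting slope is a non-negative sum of $K$ non-positive terms, and the vanishing of the $j$th term forces the $j$th partial derivative to vanish. We therefore need no slope bound, no estimate of the decrease, and no continuity property of the coordinate minimizers. We do not even need to show that the search direction is one of strict descent.

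Section 2 formulates PCD, proves the theorem, and shows why the sign of the steps matters. Section 3 records a short proof, assembled from known arguments, of the second convergence theorem in [4].

## 2. Parallel coordinate descent (PCD)

### 2.1. Formulation

Let $\mathbf e_j$ be the $j$th unit vector, let $\partial_jf$ be the corresponding partial derivative, and put $\mathcal R=\{\mathbf z: f(\mathbf z)\le f(\mathbf z_0)\}$. An iteration of PCD is

$$\mathbf d_k(j)=\arg\min_\alpha f(\mathbf z_k+\alpha\mathbf e_j),\quad j=1,\dots,K,\qquad \mathbf z_{k+1}=\mathbf z_k+\mu_k\mathbf d_k, \tag{2.1}$$

where each coordinate is searched on its downhill side, and $\mu_k$ minimizes $f$ along $\mathbf d_k$. We use only the following three properties, for all $k$ and $j$.

**(C1)** The point $\mathbf z_k+\mathbf d_k(j)\mathbf e_j$ lies in $\mathcal R$, and $\partial_jf$ vanishes there.

**(C2)** No coordinate step points uphill: $\mathbf d_k(j)\,\partial_jf(\mathbf z_k)\le0$.

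**(C3)** $f(\mathbf z_{k+1})\le f(\mathbf z_k+\mu\mathbf d_k)$ for $0\le\mu\le1$.

The proof in [4, Appendix A] takes all three as properties of the algorithm. There, (C1) appears in (A.5) and before (A.8), (C2) before (A.7), and the exact line-search before (A.15). Property (C2) is not spelled out in the statement of their theorem, but Section 2.3 shows that the statement must be read with it.

The coordinate minimizers may be local or global, and need not be unique. If $f$ is convex along each coordinate line, then unrestricted minimization in (2.1) already gives (C2), because

$$\mathbf d_k(j)\,\partial_jf(\mathbf z_k)\le f\big(\mathbf z_k+\mathbf d_k(j)\mathbf e_j\big)-f(\mathbf z_k)\le0 .$$

### 2.2. Convergence proof

**Theorem 2.1.** *Let $f:\mathbb R^K\to\mathbb R$ satisfy*

**(D0)** *$\mathcal R$ is compact.*

**(D1′)** *$f$ is differentiable in a neighborhood of $\mathcal R$, and $\nabla f$ is continuous at each point of $\mathcal R$.*

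*Let $\{\mathbf z_k\}$ and $\{\mathbf d_k\}$ satisfy (C1)–(C3). Then every limit point $\bar{\mathbf z}$ of $\{\mathbf z_k\}$ satisfies $\nabla f(\bar{\mathbf z})=0$, and $f(\mathbf z_k)\to f(\bar{\mathbf z})$.*

**Proof.** By (C3) with $\mu=0$, the values $f(\mathbf z_k)$ are non-increasing. Hence $\mathbf z_k\in\mathcal R$, and by continuity $f(\mathbf z_k)\downarrow f(\bar{\mathbf z})$. By (C1), $|\mathbf d_k(j)|\le\operatorname{diam}\mathcal R$, so $(\mathbf z_k,\mathbf d_k)\to(\bar{\mathbf z},\bar{\mathbf d})$ along a subsequence, for some $\bar{\mathbf d}$. All limits below are taken along this subsequence.

Passing to the limit in $f(\bar{\mathbf z})\le f(\mathbf z_{k+1})\le f(\mathbf z_k+\mu\mathbf d_k)$ gives $f(\bar{\mathbf z})\le f(\bar{\mathbf z}+\mu\bar{\mathbf d})$ for all small $\mu\ge0$. Therefore

$$\sum_{j=1}^K\bar{\mathbf d}(j)\,\partial_jf(\bar{\mathbf z})\ge0. \tag{2.2}$$

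By (C2) no term of this sum is positive, so every term is zero. If $\bar{\mathbf d}(j)\ne0$, this gives $\partial_jf(\bar{\mathbf z})=0$. If $\bar{\mathbf d}(j)=0$, then (C1) gives

$$\partial_jf(\bar{\mathbf z})=\lim\partial_jf\big(\mathbf z_k+\mathbf d_k(j)\mathbf e_j\big)=0.\qquad\square$$

Assumption (D1) of [4] requires $f$ to be twice differentiable on $\mathcal R$ with a bounded Hessian, and this implies (D1′). Thus Theorem 2.1 contains the theorem of [4]. It also covers the PCD-SESOP method of [4, Section 4], since minimizing over a subspace of directions that contains $\mathbf d_k$ ensures (C3).

The weaker smoothness assumption is useful for the RLS problem. Take $\rho_j(z)=\mathbf w(j)|z|^p$ with $\mathbf w(j)>0$ and $1<p<2$. Since $\rho_j''$ blows up at the origin, the Hessian assumption fails whenever $\mathcal R$ contains a vector with a zero entry. However, $f$ is continuously differentiable and strictly convex, and has compact level sets. By Theorem 2.1, the only limit point of the bounded sequence $\{\mathbf z_k\}$ is the minimizer of $f$, so the whole sequence converges to it.

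Although [4] analyzes the exact line-search, the other usual rules can be accommodated as well. Write $s_k=\nabla f(\mathbf z_k)^T\mathbf d_k$, fix $0<\sigma<\tau<1$ and $0<\beta<1$, and consider the test

$$f(\mathbf z_k+\mu\mathbf d_k)\le f(\mathbf z_k)+\sigma\mu s_k. \tag{2.3}$$

**Proposition 2.2.** *Theorem 2.1 remains true if, in place of (C3), we have $\mathbf z_{k+1}=\mathbf z_k+\mu_k\mathbf d_k$ with $\mu_k\ge0$, and one of the following rules holds for all $k$.*

1. *(Local search, as in Curry [2].) The step $\mu_k$ minimizes $f(\mathbf z_k+\mu\mathbf d_k)$ over $[0,\mu_k]$, and $\nabla f(\mathbf z_{k+1})^T\mathbf d_k=0$.*
2. *(Armijo.) The step $\mu_k$ is the largest of $1,\beta,\beta^2,\dots$ that satisfies (2.3).*
3. *(Wolfe.) The step $\mu_k$ satisfies (2.3), and $\nabla f(\mathbf z_{k+1})^T\mathbf d_k\ge\tau s_k$.*

**Proof.** Only the derivation of (2.2) changes. Appendix A gives the details, treating long and short steps separately. □

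### 2.3. The sign of the coordinate steps

Suppose that the minimization in (2.1) were taken over the whole real line, regardless of the slope. For a non-convex function, the minimizer may then lie beyond a hill, and the conclusion can fail. Consider

$$f(x,y)=(x-1)^2(5x^2+4x+1)+(y-1)^2+3xy,\qquad \mathbf z_0=(0,0). \tag{2.4}$$

This is the sum of $(y-1+\tfrac32x)^2$ and a quartic in $x$ with positive leading coefficient. Its level sets are therefore compact, and its Hessian is bounded on each of them.

Since $5x^2+4x+1>0$, the functions $f(x,0)$ and $f(0,y)$ have the unique global minimizers $x=1$ and $y=1$. Thus $\mathbf d_0=(1,1)$. Along this direction,

$$f(\mu,\mu)=2+\mu^2(5\mu^2-6\mu+2)>2=f(0,0),\qquad \mu\ne0 .$$

Every line-search that does not increase $f$ returns $\mu=0$. The iterates stay at the origin, although $\nabla f(0,0)=(2,-2)$. So (C2) cannot be omitted, either here or in [4]. A related example in [8] shows that an exact subproblem solution need not be a descent direction, but there the current point is already stationary.

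Unrestricted minimizers can still be used, if the uphill entries of $\mathbf d_k$ are reversed in sign before the line-search. The proof of Theorem 2.1 then applies with $\bar{\mathbf d}$ denoting the limit of the corrected directions. Indeed, these satisfy (C2) and (C3), and $\bar{\mathbf d}(j)=0$ still implies that the $j$th coordinate minimizers tend to $\bar{\mathbf z}$.

## 3. Separable surrogate functionals (SSF)

The second algorithm analyzed in [4] is

$$\mathbf z_{k+1}\in\arg\min_{\mathbf z}\big\{f(\mathbf z)+\phi(\mathbf z,\mathbf z_k)\big\}. \tag{3.1}$$

Its convergence theorem [4, Theorem 3.1] also follows by taking the limit first. We include it for completeness and claim no novelty. The proof combines an inequality of Mairal [5, Lemma 2.1] with the limiting argument of [7, Theorem 1].

**Theorem 3.1.** *Let $f$ be continuous and satisfy (D0). For each $\mathbf v$, let $\phi(\cdot,\mathbf v)$ be non-negative, zero at $\mathbf v$, and twice differentiable with Hessian norm at most a fixed constant $M$. Then every limit point $\bar{\mathbf z}$ of the sequence (3.1) satisfies $f(\mathbf z_k)\to f(\bar{\mathbf z})$ and*

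$$f(\bar{\mathbf z})\le f(\mathbf z)+\tfrac M2\|\mathbf z-\bar{\mathbf z}\|^2,\qquad\forall\mathbf z. \tag{3.2}$$

**Proof.** We bound $\phi$ by a quadratic and pass to the limit in the inequality that defines $\mathbf z_{k+1}$. See Appendix B. □

Inequality (3.2) says that $0$ is a proximal subgradient of $f$ at $\bar{\mathbf z}$, so $\bar{\mathbf z}$ is stationary. For convex $f$, it is equivalent to $0\in\partial f(\bar{\mathbf z})$ in the usual sense.

## 4. Conclusion

For a continuously differentiable function with a compact level set, the limit points of PCD with downhill coordinate steps are stationary. This follows from one convergent subsequence and one sign argument. The Hessian bound of [4] is unnecessary, whereas the sign condition cannot be dropped. The argument is qualitative and gives no rate of convergence.

## Appendix A. Proof of Proposition 2.2

The case distinction below is the standard one in line-search analysis; compare [1, Section 1.2]. By (C2) we have $s_k\le0$, so each rule makes $f(\mathbf z_k)$ non-increasing. The first paragraph of the proof of Theorem 2.1 therefore applies. Along its subsequence, $s_k\to s=\nabla f(\bar{\mathbf z})^T\bar{\mathbf d}$. It suffices to prove $s\ge0$, which is (2.2). After refining the subsequence, one of two cases holds.

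*Case 1: $\mu_k\ge c>0$.* Under rule 1, the inequality in (C3) holds for $0\le\mu\le c$, and (2.2) follows as before. Under rules 2 and 3,

$$0\le-\sigma c\,s_k\le f(\mathbf z_k)-f(\mathbf z_{k+1})\to0,$$

so $s=0$.

*Case 2: $\mu_k\to0$.* Now $\mathbf z_{k+1}\to\bar{\mathbf z}$. In the limit, rule 1 gives $s=0$, and rule 3 gives $s\ge\tau s$. Under rule 2, the step $\mu_k/\beta$ fails (2.3) for all large $k$ in the subsequence. The mean value theorem then gives $t_k\in(0,\mu_k/\beta)$ with

$$\nabla f(\mathbf z_k+t_k\mathbf d_k)^T\mathbf d_k>\sigma s_k ,$$

and hence $s\ge\sigma s$. Since $\sigma,\tau<1$, each rule yields $s\ge0$. □

## Appendix B. Proof of Theorem 3.1

The function minimized in (3.1) is continuous, is at least $f$, and equals $f(\mathbf z_k)$ at $\mathbf z_k$. By (D0) and induction, its minimum is attained and $f(\mathbf z_{k+1})\le f(\mathbf z_k)$. Hence $f(\mathbf z_k)\downarrow f(\bar{\mathbf z})$.

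Since $\mathbf v$ minimizes $\phi(\cdot,\mathbf v)$, the gradient of this function vanishes at $\mathbf v$, and Taylor's formula gives $\phi(\mathbf u,\mathbf v)\le\frac M2\|\mathbf u-\mathbf v\|^2$. Thus, for every $\mathbf z$,

$$f(\bar{\mathbf z})\le f(\mathbf z_{k+1})+\phi(\mathbf z_{k+1},\mathbf z_k)\le f(\mathbf z)+\phi(\mathbf z,\mathbf z_k)\le f(\mathbf z)+\tfrac M2\|\mathbf z-\mathbf z_k\|^2 .$$

Letting $\mathbf z_k\to\bar{\mathbf z}$ along a subsequence gives (3.2). □
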